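# Writing on Fading Paper: A Sharp Threshold for the Codeword Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Rayleigh fading channel with unit noise and fading variances, unlimited bandwidth, no feedback, and channel state information (CSI) at the transmitter only. Each codeword may spend energy at most $E$, for every fading realization. For i.i.d. fading, the infimum of the energies that allow arbitrarily small error probability is shown to be exactly $1$, for any number $M\ge2$ of messages. As $M$ grows, the best probability of correct decoding is $M^{-(1-E)}$ up to logarithmic factors when $E<1$, and tends to $1/2$ when $E=1$. An orthogonal code of the Borade–Zheng type attains these limits with one bit of causal CSI per band. The converse allows full non-causal CSI and arbitrary dependence among the gains.

We then consider repeated use of $W$ bands, with i.i.d. fading, causal CSI, and a hard energy limit $P$ in each time slot. The capacity is bounded in $W$ for $P<1$, asymptotic to $\sqrt{(\ln W)/\pi}$ for $P=1$, and of order $\ln W$ for $P>1$. When dependence across bands is allowed, the largest possible capacity for $P>1$ is asymptotic to $(P-1)\ln W$.

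## 1 Introduction

Consider a fading channel with $W$ degrees of freedom, called bands:
$$y_k=h_kx_k+N_k,\qquad 1\le k\le W. \tag{1}$$
The noises $N_k$ are i.i.d. $\mathcal{CN}(0,1)$ and independent of the gains and the message. Each gain $h_k$ is $\mathcal{CN}(0,1)$. We say *i.i.d. fading* when the gains are independent, and *arbitrary Rayleigh fading* when nothing is assumed about their joint law. Until Section 4, $k$ runs over all the time-frequency positions of a codeword.

Only the transmitter has CSI, and there is no feedback. An $(M,E)$ code sends one of $M\ge2$ equally likely messages. Its input $x(m,h)$, which may be randomized, must satisfy
$$\sum_k|x_k(m,h)|^2\le E\qquad\text{for every message $m$ and every $h$.} \tag{2}$$
Its average probability of correct decoding is denoted by $P_c$.

Capacity with i.i.d. states known to the transmitter was found by Shannon [2] in the causal case and by Gel'fand and Pinsker [3] in the non-causal case. Borade and Zheng [1] took up the wideband limit of (1). Their orthogonal code, a relative of the dirty paper code in [4], gives each message many bands and puts the energy in one whose gain is large. They state that the capacity under average power $P$ grows as $P\ln W$, as it does with receiver CSI. (We neither use nor confirm this formula. Its derivation appears incomplete: in the notation of [1], the rate needs $\ln T$ of order $w$, and the duty cycle $\epsilon T/w$ then exceeds one.)

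With codes of this type, the energy per bit vanishes as the bandwidth grows. We ask how far this saving can be pushed. Can the energy of the *whole message* vanish too?

With receiver CSI it can. For i.i.d. fading the largest gain tends to infinity, so phase-shift keying in the best band carries any fixed number of bits with any $E>0$. Without transmitter CSI, the energy grows linearly in the number of bits. Finer expansions were found by Polyanskiy, Poor and Verdú [5] for the Gaussian channel, and by Yang, Durisi and Polyanskiy [6] for Rayleigh block fading. For transmitter-only CSI, Kramer [7] gives achievable rates, but we know of no earlier finite-energy converse that survives unlimited bandwidth.

We show that every message costs one unit of energy, however short or long it is.

- For $E>1$ and i.i.d. fading, any $M$ messages can be sent with arbitrarily small error probability.
- For $E<1$ and arbitrary Rayleigh fading, not even one bit can be sent with arbitrarily small error probability. Moreover $P_c\le M^{-(1-E)+o(1)}$, and this exponent is attained for i.i.d. fading.
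- For $E=1$, the best $P_c$ tends to $1/2$ as $M\to\infty$, whether the fading is i.i.d. or its joint law is chosen freely.

Thus finer CSI, non-causal CSI and correlated fading cannot lower the energy threshold of a simple orthogonal code.

As in [5,6], the converse compares the output with pure noise. For one pulse of fixed size in a uniformly random position, the detection threshold and its analysis by truncated moments are classical [8]. Here the encoder may use any number of pulses, of any sizes, in arbitrarily dependent positions. We borrow truncation at all scales from Berestycki's work on Gaussian multiplicative chaos [9]. Bounding the overlap of two independent signals through marginals has a precedent in [10, Proposition 3.3]. The step particular to fading is inequality (8), which pairs the gains of one signal with the energies of the other.

Section 2 analyzes the code and Section 3 proves the converse. Section 4 derives the consequences for capacity. Rates are in nats, $Q$ is the standard normal tail, $f\approx g$ means $f/g\to1$, and $c_1,c_2,\dots$ are positive absolute constants.

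## 2 Threshold achieving scheme

Assume i.i.d. fading. We use the encoder of [1], with a peak detector in place of its average energy detector.

Let $W=Mw$ and give each message a group of $w$ bands. The transmitter sends $\sqrt E$ in the first band of the group with $|h_k|^2>\Phi$, and stays silent if there is none. This takes one causal bit of CSI per band. The decoder picks the group containing the largest $|y_k|^2$.

Let $p(\Phi)=\Pr(|h_k|^2>\Phi)=e^{-\Phi}$. A pulse is sent with probability at least $1-e^{-wp(\Phi)}$. If it is sent in band $k$, then
$$|y_k|\ge\sqrt{E\Phi}+\xi/\sqrt2, \tag{3}$$
where $\xi=\sqrt2\,\mathrm{Re}(N_k\bar h_k/|h_k|)$ is standard normal given $h$. The other received energies are independent exponentials of mean one. Comparing all the energies with a level $\tau>0$ gives
$$P_c\ge\big(1-e^{-wp(\Phi)}\big)\,(1-e^{-\tau})^{W-1}\,Q\big(\sqrt{2\tau}-\sqrt{2E\Phi}\big). \tag{4}$$

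For $E\ge1$, take $\Phi=\ln w-\ln\ln w$ and $\tau=\ln W+\ln\ln w$, and let $w\to\infty$ with $M$ fixed. The first two factors tend to one, and $\sqrt\tau-\sqrt\Phi\to0$. So the last factor tends to $1$ for $E>1$ and to $1/2$ for $E=1$.

For $E<1$, put $\mu=(\ln M)/(1-E)$. Take $w=\lceil e^{E\mu}\rceil$, $\Phi=\ln w$ and $\tau=\ln W$. The first two factors are at least $1-1/e$ and $1/e$. Since $\Phi\ge E\mu$ and $\tau\le\mu+\ln2$,
$$\sqrt\tau-\sqrt{E\Phi}\le a:=(1-E)\sqrt\mu+1/\sqrt\mu,\qquad a^2\le(1-E)\ln M+4.$$
Finally, $Q(\sqrt2a)$ is at least an absolute constant times $e^{-a^2}/(1+a)$. We have proved the following.

**Theorem 1.** *For i.i.d. fading and any $M\ge2$, the supremum of $P_c$ for this code over $w$ and $\Phi$ equals $1$ if $E>1$. It is at least $1/2$ if $E=1$, and at least $c_1(\ln M)^{-1/2}M^{-(1-E)}$ if $0<E<1$.*

**Remark 1:** For $E>1$, the same $\Phi$ and $\tau$ give $P_c\to1$ with $M=\lfloor W^R\rfloor$ and $w=\lfloor W/M\rfloor$, for any $0<R<1-1/E$. Indeed $E\Phi\approx E(1-R)\ln W$, while $\tau\approx\ln W$.

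## 3 Minimum energy with non-causal transmitter CSI

The converse uses only three properties of the faded input.

**Definition 2.** Let $E>0$ and $K\ge1$. An *$(E,K)$-signal* is a random triple $\omega=(Z,G,b)$, with $Z\in\mathbb C^W$ and $G,b\in[0,\infty)^W$, such that
$$|Z_k|^2\le G_kb_k,\qquad\sum_kb_k\le E,\qquad\Pr(G_k>t)\le Ke^{-t}\quad\text{for all $k$ and } t\ge0.$$
Its output is $Y=Z+N$, where $N$ is independent of $\omega$ and has law $P_0=\mathcal{CN}(0,I)$.

Each message of an $(M,E)$ code gives an $(E,1)$-signal, with $Z_k=h_kx_k$, $G_k=|h_k|^2$ and $b_k=|x_k|^2$.

**Theorem 3.** *Consider any $W$, arbitrary Rayleigh fading, and any $(M,E)$ code with non-causal transmitter CSI.*

*(a) If $E<1$, then $P_c\le c_2(\ln M)^8M^{-(1-E)}$.*

*(b) If $E<1$, then $1-P_c\ge\epsilon(E)>0$, where $\epsilon(E)$ depends only on $E$.*

*(c) If $E=1$, then $P_c\le1/2+\delta(M)$, where $\delta(M)$ depends only on $M$ and tends to zero as $M\to\infty$.*

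Let $\ell_z(y)=\exp(2\,\mathrm{Re}\langle z,y\rangle-\|z\|^2)$ be the density of $z+N$ with respect to $P_0$. A Gaussian integral gives
$$\int\prod_a\ell_{z_a}\,dP_0=\exp\Big(\sum_{a\ne a'}\mathrm{Re}\langle z_a,z_{a'}\rangle\Big). \tag{5}$$

For $n=0,1,2,\dots$, let $Z^n$ be $Z$ with the coordinates having $G_k>n$ set to zero. Then $Z^0=0$ and $\sigma_n:=\|Z^n\|^2\le En$. Define the *score*
$$S(\omega,y)=\sup_{n\ge0}\big[\ln\ell_{Z^n}(y)-n+4\ln(n+1)\big].$$
Intuitively, a band of gain $n$ has probability $e^{-n}$, and the score charges the receiver $n$ nats for locating it. With $X_n=2\,\mathrm{Re}\langle Z^n,N\rangle$, the score at the actual output is
$$S:=S(\omega,Y)=\sup_{n\ge0}\big[\sigma_n+X_n-n+4\ln(n+1)\big]\ge0. \tag{6}$$
The next lemma shows that the score can replace the log-likelihood ratio in a converse, at a cost that does not depend on $W$.

**Lemma 4.** *There is a constant $\kappa=\kappa(E,K)$, nondecreasing in $E$, such that for every $(E,K)$-signal, measurable set $\mathcal D$, $\lambda\ge0$ and $0<q\le1/2$,*
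$$\Pr(Y\in\mathcal D)\le\Pr(S>\lambda)+\kappa\,e^\lambda\big(q+P_0(\mathcal D)\big)\ln^4(1/q). \tag{7}$$

*Proof:* Put $d=1+\lceil\ln(1/q)\rceil$, so that $2\le d\le4\ln(1/q)$.

*Step 1: Two independent signals rarely overlap on strong bands.* Let $\omega'=(Z',G',b')$ be an independent copy of $\omega$. Write $\Pr'$ and $\mathbb E'$ for averages over $\omega'$ alone. Define
$$O_n(\omega,\omega')=\sum_{k:\,G'_k>n}|Z_k||Z'_k|,\qquad A=\sum_kG_kb'_k,\qquad B_n=\sum_{k:\,G'_k>n}G'_kb_k.$$
Since $|Z_k||Z'_k|\le\sqrt{G_kb'_k}\sqrt{G'_kb_k}$, the Cauchy–Schwarz inequality gives
$$O_n\le\sqrt{AB_n}. \tag{8}$$
In each of $A$ and $B_n$, the gains are independent of the energies multiplying them. This is why only the marginals of the gains matter.

The tail assumption gives $\mathbb Ee^{G_k/2}\le1+K\le2K$. The weights $b'_k/E$ sum to at most one, so convexity gives $\mathbb Ee^{A/(2E)}\le2K$. Call $\omega$ *typical* if $\mathbb E'e^{A/(2E)}\le2K/q$. By Markov's inequality, $\omega$ is typical with probability at least $1-q$.

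Fix a typical $\omega$ and put $\alpha_n=2E(n+\ln(2K/q))$. Then
$$\Pr{}'(A>\alpha_n)\le e^{-n},\qquad\mathbb E'B_n\le EK(n+1)e^{-n}.$$
By (8) and Markov's inequality for $B_n$,
$$\Pr{}'(O_n>1/d)\le e^{-n}+d^2\alpha_nEK(n+1)e^{-n}\le\kappa_1d^3(n+1)^2e^{-n}, \tag{9}$$
where $\kappa_1=1+2E^2K(1+\ln(2K))$.

*Step 2: A truncated moment.* Define
$$f(y)=\mathbb E\big[\ell_Z(y)\,\mathbf 1\{\omega\text{ typical},\ S(\omega,y)\le\lambda\}\big].$$
Expand $f^d$ using independent copies $\omega_1,\dots,\omega_d$. Let $J_a$ be the least $n\ge0$ such that $O_n(\omega_{a'},\omega_a)\le1/d$ for all $a'<a$. It is finite and depends only on $\omega_1,\dots,\omega_a$.

Write the signal of copy $a$ as $Z_a=Z_a^{J_a}+V_a$. The two parts have disjoint supports, so $\ell_{Z_a}=\ell_{Z_a^{J_a}}\ell_{V_a}$. When $S(\omega_a,y)\le\lambda$, the first factor is at most $e^{\lambda+J_a}(J_a+1)^{-4}$. For $a'<a$ we have
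$$|\langle V_a,V_{a'}\rangle|\le O_{J_a}(\omega_{a'},\omega_a)\le1/d.$$
So (5) gives $\int\prod_a\ell_{V_a}\,dP_0\le e^d$, and hence
$$\int f^d\,dP_0\le e^{d(1+\lambda)}\;\mathbb E\prod_{a=1}^d\frac{e^{J_a}\,\mathbf 1\{\omega_a\text{ typical}\}}{(J_a+1)^4}.$$

Condition on typical $\omega_1,\dots,\omega_{a-1}$. If $J_a=n\ge1$, then $O_{n-1}(\omega_{a'},\omega_a)>1/d$ for some $a'<a$. By (9), this has probability at most $\kappa_1d^4n^2e^{1-n}$. The conditional mean of the $a$-th factor is therefore at most
$$1+e\kappa_1d^4\sum_{n\ge1}\frac{n^2}{(n+1)^4}\le4\kappa_1d^4.$$
Integrating out $\omega_d,\dots,\omega_1$ in turn gives $\|f\|_{L^d(P_0)}\le4\kappa_1d^4e^{1+\lambda}$.

*Step 3: Removing the truncation.* By the definition of $f$,
$$\Pr(Y\in\mathcal D)\le\Pr(S>\lambda)+q+\int_{\mathcal D}f\,dP_0.$$
Hölder's inequality bounds the integral by $\|f\|_{L^d(P_0)}P_0(\mathcal D)^{1-1/d}$. Since $q^{-1/d}\le e$, we have $P_0(\mathcal D)^{1-1/d}\le e(q+P_0(\mathcal D))$. This proves (7). ∎

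*Proof of Theorem 3:* We may take the decoder to be deterministic. Let $S_m$ be the score for message $m$. Apply (7) with $q=1/M$ to each decoding set and average. The sets are disjoint, so
$$P_c\le\max_m\Pr(S_m>\lambda)+2\kappa(1,1)\,e^\lambda(\ln M)^4/M. \tag{10}$$

We next bound the score of any $(E,K)$-signal with $E<1$. Given $\omega$, the process $X_n$ has independent centered Gaussian increments and variance $2\sigma_n$. Hence $\exp(sX_n-s^2\sigma_n)$ is a martingale of mean one. For $0<\eta\le4$, concavity of the logarithm gives
$$4\ln(n+1)\le\eta n+4\ln(4/\eta). \tag{11}$$
Suppose that $s:=(1-\eta)/E-1$ is positive. Then $\sigma_n\le En$ implies $\sigma_n-(1-\eta)n\le-s\sigma_n$. For $t\ge0$, the maximal inequality for nonnegative martingales gives
$$\Pr\big(S>t+4\ln(4/\eta)\big)\le\Pr\big(\sup_n(X_n-s\sigma_n)>t\big)\le e^{-st}. \tag{12}$$

*Part (a).* Take $\eta=1/\ln M$. If $s\le0$, then $M^{-(1-E)}\ge1/e$ and the claim is trivial. Otherwise take $t=E\ln M$ and $\lambda=t+4\ln(4\ln M)$. Then $e^{-st}=eM^{-(1-E)}$ and $e^\lambda=M^E(4\ln M)^4$. Substituting in (10) proves (a).

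*Part (b).* We show that every $(E,K)$-signal with $E<1$ satisfies
$$P_0(\mathcal B)\ge1/2\quad\Longrightarrow\quad\Pr(Y\in\mathcal B)\ge c(E,K)>0. \tag{13}$$
At least half of the decoding sets have $P_0$-measure at most $1/2$. Applying (13) to their complements then gives $1-P_c\ge c(E,1)/2$.

We use Borell's reverse hypercontractive inequality [11] in the following form. If $N,N'$ are independent with law $P_0$ and $0<\rho<1$, then for all measurable $\mathcal A,\mathcal B$,
$$\Pr\big(N\in\mathcal A,\ \rho N+\sqrt{1-\rho^2}\,N'\in\mathcal B\big)\ge\big(P_0(\mathcal A)P_0(\mathcal B)\big)^{1/(1-\rho)}.$$

Take $\rho=E^{1/4}$. Then $(Z/\rho,G,b/\rho^2)$ is a $(\sqrt E,K)$-signal. Let $\tilde\ell$ be the density of its output $\tilde Y$ with respect to $P_0$, and let $\mathcal A=\{\tilde\ell\ge1/2\}$. Then $\Pr(\tilde Y\in\mathcal A)\ge1/2$.

For this signal, use (12) to choose $\lambda$ with $\Pr(S>\lambda)\le1/4$. Then choose $q\le1/2$ with $2\kappa(\sqrt E,K)e^\lambda q\ln^4(1/q)<1/4$. Both choices depend only on $E$ and $K$, and (7) forces $P_0(\mathcal A)>q$.

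Finally, $Y$ has the same law as $\rho\tilde Y+\sqrt{1-\rho^2}\,N'$. Since $\tilde\ell\ge\frac12\mathbf 1_{\mathcal A}$, we obtain $\Pr(Y\in\mathcal B)\ge\frac12(q/2)^{1/(1-\rho)}$. This proves (13).

*Part (c).* Take $\lambda=\frac12\ln M$ in (10) and use part (i) of the following lemma, which is proved in the appendix. ∎

**Lemma 5.** *Uniformly over all $(1,1)$-signals:*

*(i) $\Pr(S>\lambda)\le1/2+o(1)$ as $\lambda\to\infty$, uniformly in $W$;*

*(ii) $\mathbb ES\le(1+o(1))\sqrt{(\ln W)/\pi}$ as $W\to\infty$.*

**Remark 2 (average energy):** Suppose that $\|x\|^2\le E$ is required only on average over messages and fading. Silencing the transmitter whenever $\|x\|^2>1-\eta$ changes $P_c$ by at most $E/(1-\eta)$. So part (a) gives $\limsup_{M\to\infty}P_c\le E$. For i.i.d. fading, we can use the code of Section 2 with energy $1+\eta$ and probability $\min\{1,E/(1+\eta)\}$, and stay silent otherwise. Thus the least average energy for error probability $\epsilon\in(0,1)$ tends to $1-\epsilon$ as $M\to\infty$.

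**Remark 3 (other tails):** For i.i.d. gains with any law, the threshold for arbitrarily small error under (2) is
$$E^*=\liminf_{t\to\infty}\frac{-\ln\Pr(|h_k|^2>t)}{t}\in[0,\infty].$$
If $E<\theta<E^*$, then $G_k=\theta|h_k|^2$ and $b_k=|x_k|^2/\theta$ define an $(E/\theta,K)$-signal, with $K$ depending only on $\theta$ and the law. So (13) applies.

If $E^*<\theta<E$, let $\Phi\to\infty$ along values with $p(\Phi)\ge e^{-\theta\Phi}$. Taking $w=\lceil\Phi e^{\theta\Phi}\rceil$ and $\tau=\ln(W\Phi)$ in (4) gives $P_c\to1$. In particular, $E^*=0$ for the polynomial tails considered in [1].

**Remark 4 (noisy CSI):** As in [1], let $h=g+f$, where $g$ and $f$ are independent and have i.i.d. $\mathcal{CN}(0,\beta)$ and $\mathcal{CN}(0,1-\beta)$ entries. If the transmitter knows only $g$, the threshold is $1/\beta$.

For $\beta E>1$, select a band with $|g_k|^2>\beta\Phi$. The extra term $f_k\sqrt E$ is bounded in probability, so the argument of Section 2 gives $P_c\to1$.

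For $\beta E<1$, reveal $f$ to the receiver. Let $v=\sum_k|f_kx_k|^2$, so that $\mathbb Ev\le E$. With probability at least $1/4$, the pair $(m,f)$ satisfies $\mathbb E[v\mid m,f]\le4E$ and has a decoding set of $P_0$-measure at most $1/2$. Fix such a pair and condition on $v\le8E$, an event of probability at least $1/2$. By Cauchy–Schwarz,
$$G_k=|g_k|^2/\beta+\gamma,\qquad b_k=\beta|x_k|^2+|f_kx_k|^2/\gamma$$
define a $(\beta E+8E/\gamma,\,2e^\gamma)$-signal. For large $\gamma$, (13) bounds the error probability away from zero.

## 4 Discussion

The scheme in [1] saves its energy for rare bursts. Our converse shows how large a burst must be before bandwidth brings an unbounded gain.

Let (1) be used in time slots $i=1,2,\dots$, with gain vectors $h[i]$ that are i.i.d. over time. The transmitter knows the present and past gain vectors. We replace the average power constraint of [1] by the hard limit $\|x[i]\|^2\le P$, for every slot and every realization. Let $C(W,P)$ be the capacity per slot, and write $L=\ln W$.

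### 4.1 Upper bounds with a hard limit per slot

Here the gains within a slot may have any joint law. Following Shannon [2], let $U_i$ consist of the message, the past gains and the encoder's randomness. Then $U_i$ is independent of $h[i]$, and $y[i]$ is independent of the earlier outputs given $U_i$. For a code of $l$ slots,
$$I(m;y[1],\dots,y[l])\le\sum_iI(U_i;y[i])\le\sum_i\mathbb E\,D(P_{y[i]|U_i}\|P_0).$$
By Fano's inequality, $C(W,P)$ is at most the supremum of $D(P_Y\|P_0)$ over $(P,1)$-signals.

Let $\ell=dP_Y/dP_0$, so that $P_0(\ell>e^t)\le e^{-t}$. For $t\ge1$ and $0<\zeta<1$, apply (7) with $q=e^{-t}$ and $\lambda=(1-\zeta)t$:
$$\Pr(\ln\ell(Y)>t)\le\Pr(S>(1-\zeta)t)+2\kappa t^4e^{-\zeta t}.$$
Integrating over $t$ gives
$$D(P_Y\|P_0)\le1+\frac{\mathbb ES}{1-\zeta}+48\kappa\,\zeta^{-5}. \tag{14}$$

For $P<1$, (12) with $\eta=(1-P)/2$ gives
$$\mathbb ES\le\frac{2P}{1-P}+4\ln\frac8{1-P}.$$
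Taking $\zeta=1/2$ yields $C(W,P)\le c_3/(1-P)$.

For $P=1$, Lemma 5(ii) and (14) give $C(W,1)\le(1+o(1))\sqrt{L/\pi}$, since $\zeta$ is arbitrary.

For $P>1$, put $n^*=\lceil\max_kG_k\rceil$. The union bound gives $\mathbb En^*\le L+2$. Both $\sigma_n$ and $X_n$ are constant for $n\ge n^*$. Since $4\ln(j+1)\le j+6$,
$$S\le(P-1)n^*+\max_nX_n+4\ln(n^*+1)+6.$$
Doob's inequality gives $\mathbb E[\max_nX_n\mid\omega]\le2\sqrt{2Pn^*}$. Hence $\mathbb ES\le(P-1)L+O(\sqrt L)$, and $C(W,P)\le(P-1+o(1))L$.

### 4.2 Adapting the orthogonal code

A fixed $(M,P)$ code used in every slot creates a memoryless channel with $M$ inputs. So its mutual information $I(m;y)$ is an achievable rate. For i.i.d. fading and $P>1$, Remark 1 and Fano's inequality give $C(W,P)\ge(1-1/P-o(1))L$.

For $P\le1$, the code of Section 2 is unreliable, but its output still narrows down the message. Order the groups by their peak energy, and let $\nu$ be the rank of the correct group. Since $y$ and $\nu$ determine $m$,
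$$H(m|y)\le H(\nu)\le\mathbb E\ln\nu+\ln(1+\ln M).$$
The last step compares the law of $\nu$ with the law proportional to $1/j$ on $\{1,\dots,M\}$.

Suppose a pulse is sent and its band has received energy $V$. Then $\mathbb E[\nu\mid V]\le1+Mwe^{-V}$. Jensen's inequality and $\nu\le M$ give
$$\mathbb E[\ln(M/\nu)\mid V]\ge\min\{\ln M,(V-\ln w)^+\}-\ln2.$$
By (3), $V\ge P\Phi+\sqrt{2P\Phi}\,\xi$. (If the right side of (3) is negative, so is this bound.) Therefore
$$I(m;y)\ge\big(1-e^{-wp(\Phi)}\big)\,\mathbb E\min\Big\{\ln M,\ \big(P\Phi+\sqrt{2P\Phi}\,\xi-\ln w\big)^+\Big\}-\ln(2+2\ln M). \tag{15}$$

For $P=1$, take $M=\lfloor\exp(L^{3/4})\rfloor$, $w=\lfloor W/M\rfloor$ and $\Phi=\ln w-\ln\ln w$. The right side of (15) is then $\approx\sqrt{2L}\,\mathbb E\xi^+=\sqrt{L/\pi}$.

For $P=1-1/u$ with $u$ large, take $M=w=\lceil e^{u^2}\rceil$ and $\Phi=\ln w$. The minimum in (15) is at least $u$ when $\xi\ge2$. So $I(m;y)\ge c_4u$ for large $u$.

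Finally, a suitable dependence among the gains attains the upper bound for $P>1$. Split the bands into blocks of $T=\lceil L^3\rceil$, ignoring any remainder. Let each block have one common gain, independent across blocks. Fix $0<R<P-1$ and choose $M=\lfloor W^R\rfloor$ unit vectors $v_m\in\mathbb C^T$ with $|\langle v_m,v_{m'}\rangle|^2\le1/L$ for $m\ne m'$. Such vectors exist for large $W$, because a random pair fails with probability $(1-1/L)^{T-1}=o(M^{-2})$.

Send $\sqrt P\,v_m$ in the strongest block, whose squared gain is $\approx L$ in probability. The decoder maximizes $|\langle y^{(j)},v_m\rangle|$ over messages $m$ and blocks $j$, where $y^{(j)}$ is the output of block $j$. The correct pair has value $\approx\sqrt{PL}$. With probability tending to one, every wrong pair has a signal term $O(1)$ and a noise term at most $\sqrt{(1+R)L+\ln L}$. So the error probability vanishes, and $I(m;y)\ge(R-o(1))L$.

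Together with Section 4.1, this proves the following.

**Theorem 6.** *With i.i.d. fading, causal transmitter CSI and a hard energy limit $P$ per slot:*

*(a) For $P<1$, $C(W,P)\le c_3/(1-P)$ for every $W$. When $P$ is close enough to $1$, also $\sup_WC(W,P)\ge c_4/(1-P)$.*

*(b) $C(W,1)\approx\sqrt{(\ln W)/\pi}$ as $W\to\infty$.*

*(c) For fixed $P>1$, $\ (1-1/P-o(1))\ln W\le C(W,P)\le(P-1+o(1))\ln W$.*

*The upper bounds hold for arbitrary Rayleigh fading within a slot. For $P>1$, the largest capacity over such fading laws is $\approx(P-1)\ln W$.*

Receiver CSI removes this transition. For i.i.d. fading, binary phase-shift keying in the $\lceil L^2\rceil$ strongest bands then achieves $\approx P\ln W$ under the same hard limit, for every $P>0$. This is because each of these bands has squared gain $\approx L$ and vanishing signal-to-noise ratio.

We have not determined the constant in (c) for i.i.d. fading. Nor have we decided whether a small number of messages can be sent reliably at exactly $E=1$. The converse does not cover output feedback.

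## Appendix: Proof of Lemma 5

Fix $0<\eta\le1/4$ and condition on $\omega$. Let $r\ge1$ be the least $n$ with $\sigma_n>(1-\eta)n$, and put $r=\infty$ if there is none.

Let $S'\ge0$ be the supremum in (6) over $n<r$. The proof of (12) applies to $S'$, with $1-\eta$ in place of $E$ and $\eta/2$ in place of $\eta$. So $S'$ has an exponential tail, with constants depending only on $\eta$. If $r=\infty$, then $S=S'$.

Suppose $r<\infty$. Nearly all the energy is then spent at gains up to $r$:
$$c:=\sum_{k:\,G_k\le r}b_k\ge\sigma_r/r>1-\eta.$$
For $n=r+j$ with $j\ge0$, it follows that
$$\sigma_n-\sigma_r\le n(1-c)\le\eta(r+j),\qquad\sigma_n\le rc+n(1-c)\le n-j/2.$$
By (11) and $n+1\le(r+1)(j+1)$, we also have $4\ln(n+1)\le4\ln(r+1)+j/4+12$. Hence $S\le\max\{S',S''\}$, where
$$S''=X_r+\Delta+4\ln(r+1)+12,\qquad\Delta=\sup_{j\ge0}\,(X_{r+j}-X_r-j/4)\ge0.$$

Put $s=(1+\eta r)^{-1/2}$. Then $s^2(\sigma_{r+j}-\sigma_r)\le1+sj/4$. The maximal inequality for the exponential martingale started at $r$ gives
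$$\Pr\big(\Delta>t\sqrt{1+\eta r}\,\big|\,\omega\big)\le e^{1-t}. \tag{16}$$
Moreover, $X_r$ is centered Gaussian with variance $2\sigma_r\in[r,2r]$.

*Part (i).* Take $t=\eta^{-1/4}$. There is $r_0(\eta)$ such that, for $r\ge r_0$,
$$t\sqrt{1+\eta r}+4\ln(r+1)+12\le2\eta^{1/4}\sqrt r.$$
For such $r$, (16) gives $\Pr(S''>0\mid\omega)\le e^{1-t}+Q(-2\eta^{1/4})$. For $r<r_0$, the conditional mean of $(S'')^+$ is bounded in terms of $\eta$ alone. Therefore
$$\limsup_{\lambda\to\infty}\ \sup\ \Pr(S>\lambda)\le e^{1-\eta^{-1/4}}+Q(-2\eta^{1/4}),$$
where the supremum is over all $W$ and all $(1,1)$-signals. Letting $\eta\to0$ proves (i).

*Part (ii).* We have $\mathbb E[X_r^+\mid\omega]=\sqrt{\sigma_r/\pi}\le\sqrt{r/\pi}$. By (16), $\mathbb E[\Delta\mid\omega]\le2\sqrt{1+\eta r}$. A finite $r$ is at most $n^*=\lceil\max_kG_k\rceil$, because $\sigma_n$ is constant for $n\ge n^*$. So in all cases
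$$\mathbb E[S\mid\omega]\le\sqrt{n^*/\pi}+2\sqrt{1+\eta n^*}+4\ln(n^*+1)+O_\eta(1).$$
The right side is increasing and concave in $n^*$, and $\mathbb En^*\le\ln W+2$. Jensen's inequality gives
$$\mathbb ES\le\big(\pi^{-1/2}+2\sqrt\eta+o(1)\big)\sqrt{\ln W}.$$
Letting $\eta\to0$ proves (ii). ∎
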